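# A Half-Turn Criterion for Recovering Multiple Structural Changes by the Group Fused Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

The group fused Lasso estimates a regression with multiple structural changes without a prescribed minimum regime length. We ask what a regime must contain for the method to find it. For arbitrary nonzero regressor vectors of dimension $p\ge2$, define the turning angle of a regime as the length of the shortest path on the unit sphere that is orthogonal to each of its regressor vectors in turn. Fix the break dates. With noise-free data, the zero-penalty limit of the estimator recovers all coefficient values whose breaks are visible at the adjacent observations if and only if this angle is at least $\pi$ in every interior regime and $\pi/2$ in the two end regimes. Apart from the boundary case, a limiting form of the criterion also decides consistency with noisy data. This holds for fixed $p$, sample moments with a nonrandom and nondegenerate limit, and a tuning parameter that vanishes more slowly than the sampling errors. In particular, such tuning is inconsistent for a continuous broken trend. We bound the angle sharply in terms of condition numbers. For $p$ independent copies of a stationary Gaussian AR(1) process, the angle of $cp$ observations converges to $\max(c-1,0)$ as $p\to\infty$. The critical length of an interior regime, for recovery of all such coefficient values, is therefore $(1+\pi)p$.

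**JEL Classification:** C13, C22

**Key Words:** Change point; Exact recovery; Group fused Lasso; Phase transition; Trending regressors; Trimming

## 1 Introduction

Least squares methods for multiple structural changes, as developed by Bai and Perron (1998), ask the user to fix a minimum regime length. Total variation penalties avoid this choice. Harchaoui and Lévy-Leduc (2010) use them to locate shifts in a mean. Ohlsson et al. (2010) segment a regression by penalizing the Euclidean norms of the changes in its coefficient vector. Bleakley and Vert (2011) study this penalty, the *group fused Lasso* (GFL), for multivariate signals. Chan et al. (2014) give an asymptotic theory for autoregressions, Qian and Su (2016) for regressions with mixing regressors, and Schweikert (2022) for cointegrating regressions.

These theories give sufficient conditions. Qian and Su, for example, require the second moment matrix to be well conditioned on every window of a certain length, and each regime to contain a diverging number of such windows. This leaves three matters open. First, it does not say which feature of the regressors the GFL needs. Second, it excludes trending regressors, for which least squares is known to work (Perron and Zhu, 2005). Third, it does not say whether a method with no trimming parameter imposes a minimum regime length of its own.

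In this paper we answer these questions through one quantity, the *turning angle* of the regressors in a regime. Each observation leaves a hyperplane of coefficient changes undetected. The turning angle is the least total rotation that a direction needs in order to lie in these hyperplanes one after another. Our results are as follows.

1. For given break dates and arbitrary nonzero regressors, the GFL recovers all visible breaks from noise-free data if and only if the angle is at least $\pi$ in each interior regime and $\pi/2$ in each end regime (Theorem 3.1). With noise, strict inequalities give an error bound away from the breaks. If the criterion fails, then on an open set of coefficients the error stays bounded away from zero as the noise vanishes, whatever the tuning parameter (Theorem 3.2).
2. A block of observations with condition number $\kappa$ turns by at least $2\arctan\kappa^{-1/2}$, and this is sharp (Theorem 3.3).
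3. For fixed $p$, under convergence of the sample moments and with a tuning parameter that dominates the sampling errors, the limiting angles separate consistency from inconsistency (Theorem 4.1). An intercept and a monotone trend fall on the inconsistent side.
4. For $p\to\infty$ independent Gaussian AR(1) regressors with a common law, $n=O(p)$ observations turn by $\max(n/p-1,0)+o_P(1)$ radians (Theorem 4.2). The criterion then holds for interior regimes longer than $(1+\pi)p$ and end regimes longer than $(1+\pi/2)p$, and fails below these lengths.

The paper also relates to compressed sensing. Recovery of all signals with a given support is known to be equivalent to a null space property; see Stojnic et al. (2009) for group sparsity and Cai and Xu (2015) for total variation. Theorem 3.1 reduces that property to one angle per regime. Its proof unrolls a cone onto the plane, a standard device in metric geometry (Burago et al., 2001, Section 3.6). Zhang et al. (2015) and Genzel et al. (2022) count the measurements needed for total variation recovery of a scalar signal. Each of their measurements involves all dates, whereas a regression observation involves one. Rojas and Wahlberg (2014) show that the fused Lasso can report spurious breaks in a scalar mean. The failure found here is different: it needs $p\ge2$, and it misses the coefficients of an entire regime. Arpino et al. (2025) and Arpino and Venkataramanan (2026) derive exact asymptotics for other change point estimators when $p$ is proportional to the sample size. We know of no earlier explicit necessary and sufficient condition for the GFL with general regressors, and no earlier sharp regime length that is uniform over the coefficients.

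Section 2 defines the estimator and the turning angle. Sections 3 and 4 give the finite sample and asymptotic results. Section 5 applies them to trending and integrated regressors, and Section 6 concludes. The proofs are in the appendix.

NOTATION. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_\infty$ for the supremum of this norm over $[0,1]$. The condition number of a positive definite matrix is the ratio of its extreme eigenvalues. The angle between two nonzero vectors is $\angle(a,b)\in[0,\pi]$. For a finite sequence $h=(h_1,\dots,h_n)$ of vectors, let
$$V(h)=\sum_{k=2}^n\|h_k-h_{k-1}\|,\qquad \Psi(h)=\sum_{k=2}^n\angle(h_{k-1},h_k),$$
with $\Psi(h)=\infty$ if some $h_k$ is zero. For a function on a subset of the line, $V$ and $\Psi$ denote the suprema of these sums over finite increasing sequences of arguments. We write $a\wedge b=\min(a,b)$, and w.p.a.1 means with probability approaching one.

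## 2 Penalized Estimation and the Turning Angle

### 2.1 The model and the estimator

The data satisfy
$$y_t=x_t'\beta_t^0+u_t,\qquad t=1,\dots,T,$$
where $x_t\in\mathbb R^p$ and $p\ge2$. There are $m\ge1$ break dates $1=T_0<T_1<\dots<T_m<T_{m+1}=T+1$. On regime $j$, which consists of the dates $T_{j-1}\le t<T_j$, we have $\beta_t^0=\alpha_j$. Put $\alpha=(\alpha_1,\dots,\alpha_{m+1})$, $d_j=\alpha_{j+1}-\alpha_j$ and $u=(u_1,\dots,u_T)'$.

For $\lambda>0$, a GFL estimate $\hat\beta$ is any minimizer of
$$\frac1T\sum_{t=1}^T(y_t-x_t'\beta_t)^2+\lambda V(\beta).\tag{2.1}$$
For $\lambda=0$ we mean any solution of the limiting problem
$$\min V(\beta)\quad\text{subject to}\quad x_t'\beta_t=y_t,\quad t=1,\dots,T.\tag{2.2}$$
Neither problem uses the number or the dates of the breaks.

We call the breaks *visible* if $x_{T_j-1}'d_j\ne0$ and $x_{T_j}'d_j\neq0$ for every $j$. If one of these products vanishes, the break can be moved by one period without changing the data, so no method can date it exactly.

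### 2.2 The turning angle

Call a sequence $h$ *null* if $x_t'h_t=0$ at each of its dates. Adding a null sequence to $\beta$ leaves the fit unchanged. The *turning angle* of the dates $s,\dots,t$ is
$$\Theta[s,t]=\min\{\Psi(g_s,\dots,g_t):\ \|g_r\|=1\text{ and }x_r'g_r=0\text{ for }s\le r\le t\}.\tag{2.3}$$
It depends only on the lines spanned by the regressor vectors. It is superadditive: the angle of an interval is at least the sum of the angles of disjoint subintervals. For nonzero regressors with $p=2$, it is the sum of the angles, each in $[0,\pi/2]$, between the lines spanned by consecutive $x_r$.

Write $\Theta_j=\Theta[T_{j-1},T_j-1]$. Define the critical angles
$$\Theta_1^*=\Theta_{m+1}^*=\pi/2,\qquad \Theta_j^*=\pi\quad(1<j\le m).$$
The *half-turn condition* is
$$\Theta_j\ge\Theta_j^*\qquad\text{for }j=1,\dots,m+1.\tag{H}$$

## 3 Finite Sample Properties

The results of this section hold for each realization of the data.

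### 3.1 Exact recovery

**Assumption A1.** $x_t\neq0$ for $t=1,\dots,T$.

Assumption A1 holds whenever the model has an intercept. It places no restriction on dependence, moments or stationarity.

**Theorem 3.1** *Suppose that Assumption A1 holds and $u=0$. Fix the regressors and the break dates. The following are equivalent.*

*(a) Condition (H) holds.*

*(b) For every $\alpha$, the path $\beta^0$ solves (2.2).*

*(c) For every $\alpha$ with visible breaks, $\beta^0$ is the only solution of (2.2).*

Under (H), the GFL therefore returns the number of breaks, their dates and the coefficients exactly. The regimes do not interact, and the number and sizes of the breaks play no role. The guarantee covers all $\alpha$ at once, so it applies to the realized regressors even when they depend on $\alpha$, as lagged dependent variables do.

The necessity of (H) concerns recovery of all coefficient values, with the regressors held fixed. It does not exclude recovery of a particular $\alpha$ when (H) fails.

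### 3.2 Recovery with noise

Let $D$ be a number such that every $w\in\mathbb R^T$ can be written as $w_t=x_t'v_t$ with $\|v_1\|+V(v)\le D\|w\|$. To find one, cut the sample into blocks of consecutive dates whose regressor matrices have full row rank, with smallest singular values $s_k$. Taking $v$ constant on each block shows that
$$D=2\Big(\sum_ks_k^{-2}\Big)^{1/2}\tag{3.1}$$
is admissible. Under Assumption A1, blocks of length one are allowed.

Under (H), define the *depth* of a date $t$ in regime $j$ by
$$\gamma_t=\min\Big\{\Theta_j-\Theta_j^*,\ \ \Theta[T_{j-1},t]+\tfrac\pi2\mathbf 1\{j=1\},\ \ \Theta[t,T_j-1]+\tfrac\pi2\mathbf 1\{j=m+1\},\ \ \pi\Big\}.$$
The depth is positive when the regime satisfies (H) strictly and the regressors turn between $t$ and each adjacent break.

**Theorem 3.2** *Suppose that Assumption A1 holds.*

*(i) If (H) holds, then for all $\alpha$, $u$, $t$ and $\lambda>0$,*
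$$(1-\cos\gamma_t)\,\|\hat\beta_t-\beta_t^0\|\le\frac{(\|u\|+\frac32DT\lambda)^2}{T\lambda}.$$
*For $u\ne0$, the right side equals $6D\|u\|$ at $T\lambda=2\|u\|/(3D)$.*

*(ii) If (H) fails, there are $\eta>0$ and a nonempty open set of values of $\alpha$ on which, for all $u$ and all $\lambda\ge0$,*
$$\max_j\ \min_{T_{j-1}\le t<T_j}\|\hat\beta_t-\alpha_j\|\ge\frac{\eta-D\|u\|}{2m}.$$

For small noise, part (ii) says that some regime is estimated badly at every one of its dates. The bound holds for all $\lambda$, so no information criterion can remove the error from the GFL estimate.

### 3.3 Relation to eigenvalue conditions

**Theorem 3.3** *Suppose that the dates $s,\dots,t$ contain $K$ disjoint blocks of consecutive dates on which the matrices $\sum x_rx_r'$ are positive definite, with condition numbers $\kappa_1,\dots,\kappa_K$. Then*
$$\Theta[s,t]\ge2\sum_{k=1}^K\arctan\kappa_k^{-1/2}.$$
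*For every $p\ge2$, $K\ge1$ and $\kappa\ge1$, equality holds for some design made of $K$ blocks with condition number $\kappa$.*

The smallest number of blocks with condition number at most $\kappa$ that guarantees a half turn is therefore
$$\Big\lceil\frac{\pi}{2\arctan\kappa^{-1/2}}\Big\rceil,$$
which is asymptotic to $\frac\pi2\sqrt\kappa$. Under the window conditions of Qian and Su (2016), a fixed number of windows per regime thus suffices for (H) w.p.a.1. The bound can be computed from the regressors, and any feasible sequence in (2.3) gives a bound in the other direction.

## 4 Asymptotic Properties

### 4.1 Consistency of the GFL

We now let $T\to\infty$ without requiring the noise to be small. Put
$$M_T(s)=\frac1T\sum_{t\le sT}x_tx_t',\qquad U_T(s)=\frac1T\sum_{t\le sT}x_tu_t.$$

**Assumption A2.** (i) $p$, $m$ and $\alpha$ are fixed, and $T_j=\lceil\tau_jT\rceil$ for $1\le j\le m$, where $0=\tau_0<\tau_1<\dots<\tau_{m+1}=1$.

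(ii) $M_T$ converges weakly in the uniform metric to a possibly random limit $M(s)=\int_0^sQ(r)\,dr$. Almost surely, $M(s')-M(s)$ is positive definite for all $s<s'$.

(iii) $\lambda=\lambda_T>0$ is nonrandom, $\lambda\to0$, and $\|U_T\|_\infty=o_P(\lambda)$.

Assumption A2(ii) allows $Q(s)$ to be singular at every $s$, as it is for trends and for scaled integrated regressors. When $\|U_T\|_\infty=O_P(T^{-1/2})$, A2(iii) holds if $\lambda\to0$ and $\sqrt T\lambda\to\infty$.

The limiting turning angle $\Theta_j^Q$ is the infimum of $\Psi(g)$ over functions $g$, defined on a subset of full measure of $(\tau_{j-1},\tau_j)$, with $\|g(s)\|=1$ and $Q(s)g(s)=0$. It is infinite if there is no such function.

**Theorem 4.1** *Suppose that Assumption A2 holds.*

*(i) Let $\Theta_j^Q>\Theta_j^*$ for all $j$ almost surely. For $\delta>0$, let $I_\delta$ be the set of dates at distance at least $\delta T$ from $T_1,\dots,T_m$. Then*
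$$\max_{t\in I_\delta}\|\hat\beta_t-\beta_t^0\|+\sum_{t\in I_\delta,\,t\ge2}\|\hat\beta_t-\hat\beta_{t-1}\|\xrightarrow{P}0.$$

*(ii) Let $Q$ be nonrandom, let $\|M_T-M\|_\infty=o_P(\lambda)$, and let the law of $\{x_t,u_t\}$ not depend on $\alpha$. If $\Theta_j^Q<\Theta_j^*$ for some $j$, there are $\eta>0$ and a nonempty open set of values of $\alpha$ for which*
$$P\Big(\max_j\ \min_{T_{j-1}\le t<T_j}\|\hat\beta_t-\alpha_j\|\ge\eta\Big)\to1.$$

If $Q$ is positive definite, every $\Theta_j^Q$ is infinite. This explains why the half turn does not appear under the usual eigenvalue assumptions. Theorem 4.1 shows how far they can be relaxed before consistency is lost. It gives no rates, it does not assert that the number of estimated breaks equals $m$, and it leaves the boundary case open.

### 4.2 The critical regime length with many regressors

**Assumption A3.** $\{x_t\}$ is stationary and $x_t=\phi x_{t-1}+z_t$, where the $z_t$ are IID $N(0,\mathbb I_p)$ and $\phi\in(-1,1)$ is fixed.

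**Theorem 4.2** *Suppose that Assumption A3 holds, $p\to\infty$ and $n/p\to c\in[0,\infty)$. Then*
$$\Theta[1,n]\xrightarrow{P}\max(c-1,0).$$
*For each $L<c-1$ there is $b>0$ such that $P(\Theta[1,n]\le L)\le e^{-bp}$ for all large $p$.*

To first order, each observation after the first $p$ adds $1/p$ radians, whatever the value of $\phi$. The angle is unchanged when each $x_t$ is multiplied by a nonzero scalar, so the theorem also allows arbitrary common stochastic volatility. Stationarity, monotonicity of the angle and a union bound over windows give the following.

**Corollary 4.3** *Suppose that Assumption A3 holds, $p\to\infty$ and $\log T=o(p)$. Fix $\epsilon\in(0,1)$.*

*(i) W.p.a.1, (H) holds simultaneously for all sets of break dates whose interior regimes have length at least $(1+\pi+\epsilon)p$ and whose end regimes have length at least $(1+\pi/2+\epsilon)p$.*

*(ii) For nonrandom break dates with an interior regime of length at most $(1+\pi-\epsilon)p$, or an end regime of length at most $(1+\pi/2-\epsilon)p$, (H) fails w.p.a.1.*

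The GFL thus has an implicit trimming. With known dates, $p$ observations determine the coefficients of a regime. To be sure of finding an interior regime whatever its coefficients, the GFL needs about $4.14p$. In the terminology of Donoho and Tanner (2009), this is a strong threshold.

Above the threshold the estimator tolerates noise. Take the regimes of part (i) and $T=O(p)$. W.p.a.1, all dates at distance at least $(1+\epsilon)p$ from the breaks have depth at least $\epsilon/2$. A block of regressors has the law of $R^{1/2}Z$, where $Z$ is standard Gaussian and the autocovariance matrix $R$ has eigenvalues at least $1/4$. Blocks of length about $p/2$ in (3.1) therefore give $D=O_P(p^{-1/2})$, by Lemma A.4(i). With the tuning in Theorem 3.2(i), the error at these dates is $O_P(\|u\|/\sqrt T)$. For IID errors independent of the regressors, this is the order attained by least squares with known dates.

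## 5 An Illustration with Trending and Integrated Regressors

Suppose that the first two regressors are an intercept and a monotone sequence $f_t$. The vectors $(-f_t,1,0,\dots,0)'$ form a null sequence. They move monotonically along a line that misses the origin, so
$$\Theta_1+\Theta_{m+1}\le\Theta[1,T]<\pi.$$
Hence (H) fails for every sample size and every set of break dates, whatever the other regressors are. A nonsingular linear map sends such a line to another one, so centering, rescaling or whitening the regressors does not help.

For the asymptotic version, take $x_t=(1,f(t/T))'$ with $f$ continuous. The unit vectors orthogonal to $(1,f(s))'$ are determined up to sign, and so
$$\Theta_j^Q=\text{total variation of }\arctan f\text{ on }(\tau_{j-1},\tau_j).\tag{5.1}$$
Let $f$ be strictly monotone, and let the errors be IID with mean zero and finite variance. Then $\|M_T-M\|_\infty=O(T^{-1})$ and $\|U_T\|_\infty=O_P(T^{-1/2})$. Theorem 4.1(ii) applies whenever $\lambda\to0$ and $\sqrt T\lambda\to\infty$.

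For $m=1$, its proof gives inconsistency at and near every nonzero jump orthogonal to $(1,f(\tau_1))'$. These jumps are the continuous broken trends. For example, let $f(s)=s$ and let the mean be $\max(s-1/2,0)$. The true path has one jump, of size $\sqrt5/2$. The continuous path
$$\frac{\max(s-1/2,0)}{1+s}\,(1,1)'$$
gives the same mean and has variation $\sqrt2/4$, less than a third as much.

Now replace the trend by a random walk divided by $\sqrt T$. Then (5.1) holds with $f$ a Brownian path, which has infinite variation on every interval. Theorem 4.1(i) gives consistency under A2(iii), in line with Schweikert (2022). The matrix $Q(s)$ has rank one for both the trend and the random walk, and the turning angle tells the two cases apart.

## 6 Conclusion

For given dates, the GFL recovers all visible breaks from noise-free data exactly when the regressors make a half turn in each interior regime and a quarter turn in each end regime. Under the conditions of Section 4, the same angles separate consistency from inconsistency and give the critical length $(1+\pi)p$ for Gaussian regressors.

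Three questions remain. We have not found the limit in Theorem 4.2 for non-Gaussian or cross-sectionally correlated regressors. We have not derived rates in Theorem 4.1. Finally, our results concern the unweighted penalty, and adaptive weights may change the critical angles.

# APPENDIX

## A Some Technical Lemmas

**Lemma A.1** *(i) Every sequence $h=(h_1,\dots,h_n)$ satisfies*
$$V(h)\ge\|h_1\|-\|h_n\|\cos(\Psi(h)\wedge\pi),\qquad V(h)\ge-\|h_n\|\cos\big((\Psi(h)+\tfrac\pi2)\wedge\pi\big).$$

*(ii) Let $g_1,\dots,g_n$ be unit vectors, $\psi_k=\Psi(g_1,\dots,g_k)$ and $\psi=\psi_n$. If $\psi<\pi$, then*
$$h_k=\frac{\cos(\psi/2)}{\cos(\psi_k-\psi/2)}\,g_k\tag{A.1}$$
*has $h_1=g_1$, $h_n=g_n$ and $V(h)=2\sin(\psi/2)$. If $\psi<\pi/2$, then*
$$h_k=\frac{\cos\psi}{\cos\psi_k}\,g_k\tag{A.2}$$
*has $h_n=g_n$ and $V(h)=\sin\psi$.*

**Proof.** (i) If some $h_k=0$, then $V(h)\ge\|h_1\|+\|h_n\|$ and both bounds hold. Otherwise let $\psi_k=\Psi(h_1,\dots,h_k)$. Put $a=1$ if $\psi_n\le\pi$ and $a=\pi/\psi_n$ if not, and set $\zeta_k=\|h_k\|e^{ia\psi_k}\in\mathbb C$. The law of cosines gives $|\zeta_k-\zeta_{k-1}|\le\|h_k-h_{k-1}\|$, with equality when $a=1$. Hence
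$$V(h)\ge|\zeta_1-\zeta_n|=\big|\|h_1\|-\|h_n\|e^{i(\psi_n\wedge\pi)}\big|.$$
Taking the real part gives the first bound. The distance from $\zeta_n$ to $[0,\infty)$ is $\|h_n\|\sin(\psi_n\wedge\frac\pi2)$, which gives the second.

(ii) The points $\|h_k\|e^{i\psi_k}$ lie in order on a straight segment. It joins $1$ to $e^{i\psi}$ in case (A.1), and $\cos\psi$ to $e^{i\psi}$ in case (A.2). Its length is $V(h)$. ■

For any sequence $h=(h_1,\dots,h_T)$, let $h^{(j)}$ be its restriction to regime $j$. Then
$$V(\beta^0+h)-V(\beta^0)=\sum_{j=1}^{m+1}R_j+\sum_{j=1}^mB_j,\tag{A.3}$$
where
$$R_j=V(h^{(j)})-\|h_{T_{j-1}}\|\mathbf 1\{j>1\}-\|h_{T_j-1}\|\mathbf 1\{j\le m\},$$
$$B_j=\|d_j+h_{T_j}-h_{T_j-1}\|+\|h_{T_j}\|+\|h_{T_j-1}\|-\|d_j\|\ge0.$$

**Lemma A.2** *Suppose that $\Psi(h^{(j)})\ge\Theta_j^*$ for all $j$. Then every $R_j$ is nonnegative. For a date $t$ in regime $j$, put*
$$\psi=\Psi(h_{T_{j-1}},\dots,h_t)+\tfrac\pi2\mathbf 1\{j=1\},\qquad \psi'=\Psi(h_t,\dots,h_{T_j-1})+\tfrac\pi2\mathbf 1\{j=m+1\}.$$
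*If $\gamma\in[0,\pi]$ satisfies $\psi\ge\gamma$, $\psi'\ge\gamma$ and $\psi+\psi'\ge\pi+\gamma$, then*
$$V(\beta^0+h)-V(\beta^0)\ge(1-\cos\gamma)\|h_t\|.$$

**Proof.** Apply Lemma A.1(i) to the two sequences that run from the ends of regime $j$ to $t$. Use the first bound at an end adjacent to a break and the second at an end of the sample. With $a=\psi\wedge\pi$ and $a'=\psi'\wedge\pi$, this gives
$$R_j\ge-(\cos a+\cos a')\|h_t\|=-2\cos\frac{a+a'}2\cos\frac{a-a'}2\,\|h_t\|.$$
The hypotheses imply $\pi+\gamma\le a+a'\le2\pi$ and $|a-a'|\le\pi-\gamma$. Hence $R_j\ge2\sin^2(\gamma/2)\|h_t\|=(1-\cos\gamma)\|h_t\|$.

Since $\psi+\psi'=\Psi(h^{(j)})+\pi-\Theta_j^*$, the value $\gamma=0$ is admissible in every regime. So all $R_j\ge0$, and (A.3) completes the proof. ■

**Lemma A.3** *For any vectors $\zeta_1,\dots,\zeta_K$ and unit vectors $h_1,\dots,h_K$,*
$$\sum_{k=1}^K(\zeta_k'h_k)^2\le\Big\|\sum_{k=1}^K\zeta_k\zeta_k'\Big\|\,(1+\Psi(h)).$$

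**Proof.** Let $G_k=\sum_{l\le k}\zeta_l\zeta_l'$. Summation by parts writes the left side as
$$h_K'G_Kh_K+\sum_{k<K}\operatorname{tr}\big[G_k(h_kh_k'-h_{k+1}h_{k+1}')\big].$$
The matrix in parentheses has eigenvalues $\pm\sin\angle(h_k,h_{k+1})$, and its other eigenvalues vanish. Since $0\preceq G_k\preceq\|G_K\|\mathbb I$, each trace is at most $\|G_K\|\angle(h_k,h_{k+1})$. ■

The last lemma collects known facts about Gaussian matrices.

**Lemma A.4** *(i) (Davidson and Szarek, 2001, Theorem II.13.) Let $Z$ be an $a\times b$ matrix of IID $N(0,1)$ entries, with $a\le b$. With probability at least $1-2e^{-s^2/2}$, all $a$ singular values of $Z$ lie within $\sqrt a+s$ of $\sqrt b$.*

*(ii) (Gordon, 1985.) Let $Y_{h,r}$ and $\tilde Y_{h,r}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $EY_{h,r}Y_{\bar h,\bar r}\ge E\tilde Y_{h,r}\tilde Y_{\bar h,\bar r}$, with equality when $h=\bar h$. Then $\min_h\max_rY_{h,r}$ stochastically dominates $\min_h\max_r\tilde Y_{h,r}$.*

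*(iii) (Gaussian conditioning, as in Bolthausen, 2014.) Let $A_1,\dots,A_K$ be independent matrices of IID centered Gaussian entries. Observe finitely many products $A_kh$ or $A_k'r$ in a fixed order, each vector being a function of the earlier observations. Let $P_k$ and $\tilde P_k$ project onto the orthogonal complements of the vectors $h$ and $r$, respectively, used so far with $A_k$. Given the observations, $\tilde P_kA_kP_k$ has the law of $\tilde P_kA_k^\circ P_k$, where $A_k^\circ$ is an independent copy of $A_k$.*

## B Proof of Theorem 3.1

The feasible points of (2.2) are the sequences $\beta^0+h$ with $h$ null. A null $h$ has $\Psi(h_s,\dots,h_t)\ge\Theta[s,t]$, because either it has a zero term or its normalization is feasible in (2.3).

**We first show that (a) implies (b) and (c).** By Lemma A.2, all terms in (A.3) are nonnegative for null $h$. This proves (b).

Suppose that the breaks are visible and $V(\beta^0+h)=V(\beta^0)$. Then all $B_j$ and $R_j$ vanish. The equation $B_j=0$ is the equality case of the triangle inequality for
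$$d_j=(d_j+h_{T_j}-h_{T_j-1})-h_{T_j}+h_{T_j-1}.$$
So $h_{T_j}$ and $h_{T_j-1}$ are multiples of $d_j$. They are orthogonal to $x_{T_j}$ and $x_{T_j-1}$, respectively, and visibility forces both to be zero. The equation $R_j=0$ now says that $h$ is constant on regime $j$. Each regime has an end adjacent to a break, so $h=0$. This proves (c).

**We next show that (b) and (c) fail if (a) fails.** Let $\Theta_j<\Theta_j^*$, and let $g$ attain the minimum in (2.3) on regime $j$. Define $h$ on this regime by (A.1) if $1<j\le m$, by (A.2) if $j=1$, and by (A.2) with time reversed if $j=m+1$. Put $h=0$ elsewhere. Then $h$ is null.

Choose $\alpha$ with $d_{j-1}=-h_{T_{j-1}}$ if $j>1$, and $d_j=h_{T_j-1}$ if $j\le m$. These jumps have length one, and adding $h$ cancels them. Therefore
$$V(\beta^0)-V(\beta^0+h)=\begin{cases}2-2\sin(\Theta_j/2),&1<j\le m,\\1-\sin\Theta_j,&j\in\{1,m+1\}.\end{cases}$$
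Call this positive number $2\eta$. With $h$ fixed, the set
$$\mathcal A=\{\alpha:\ V(\beta^0+h)<V(\beta^0)-\eta\}\tag{B.1}$$
is open and nonempty. By Assumption A1, the values of $\alpha$ with visible breaks are dense, so $\mathcal A$ contains some of them. ■

## C Proof of Theorem 3.2

(i) Let $\hat u_t=y_t-x_t'\hat\beta_t$ and $\nu=D(\|u\|+\|\hat u\|)$. Choose $v$ with $x_t'v_t=u_t-\hat u_t$ and $\|v_1\|+V(v)\le\nu$. Then $h=\hat\beta-\beta^0-v$ is null, and $\|v_t\|\le\nu$ for every $t$. Lemma A.2 with $\gamma=\gamma_t$ gives
$$(1-\cos\gamma_t)\|\hat\beta_t-\beta_t^0\|\le V(\hat\beta-v)-V(\beta^0)+2\nu\le V(\hat\beta)-V(\beta^0)+3\nu.$$
Comparing $\hat\beta$ with $\beta^0$ in (2.1) gives $V(\hat\beta)-V(\beta^0)\le(\|u\|^2-\|\hat u\|^2)/(T\lambda)$. The claim follows from
$$3D\|\hat u\|-\frac{\|\hat u\|^2}{T\lambda}\le\frac94D^2T\lambda.$$

(ii) Take $h$, $\eta$ and $\alpha\in\mathcal A$ from (B.1). Choose $v$ with $x_t'v_t=u_t$ and $V(v)\le D\|u\|$. The sequence $\beta^0+h+v$ fits the data exactly. Hence, for every $\lambda\ge0$,
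$$V(\hat\beta)\le V(\beta^0+h+v)\le V(\beta^0)-\eta+D\|u\|.$$
Evaluating $\hat\beta$ at the best date of each regime shows that
$$V(\hat\beta)\ge V(\beta^0)-2m\max_j\min_{T_{j-1}\le t<T_j}\|\hat\beta_t-\alpha_j\|.\tag{C.1}$$
The two inequalities give the result. ■

## D Proof of Theorem 3.3

By superadditivity it suffices to treat one block, with dates $1,\dots,n$, angle $\Theta$ and condition number $\kappa$. We may assume $\Theta<\pi$. Apply (A.1) to a minimizer in (2.3). This gives a null $h$ with unit end points and $V(h)=2\sin(\Theta/2)$. Since $\angle(h_1,h_n)\le\Theta$, we also have $\|h_1+h_n\|\ge2\cos(\Theta/2)$.

Let $G=\sum_{r\le n}x_rx_r'$ and $N_k=2\sum_{r\le k}x_rx_r'-G$, so that $N_0=-G$ and $N_n=G$. As $h$ is null, $\sum_k(N_k-N_{k-1})h_k=0$. Summation by parts gives
$$h_1+h_n=\sum_{k<n}G^{-1}N_k(h_{k+1}-h_k).$$
Since $-G\preceq N_k\preceq G$,
$$\|G^{-1}N_k\|\le\|G^{-1/2}\|\,\|G^{-1/2}N_kG^{-1/2}\|\,\|G^{1/2}\|\le\sqrt\kappa.$$
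Thus $\cos(\Theta/2)\le\sqrt\kappa\sin(\Theta/2)$, which is the bound.

For equality, let $\iota_1,\dots,\iota_p$ be the coordinate vectors and $v_\pm=(\sqrt\kappa\,\iota_1\pm\iota_2)/\sqrt2$. Let the odd blocks be $(v_+,v_-,\iota_3,\dots,\iota_p)$ and the even blocks $(v_-,v_+,\iota_3,\dots,\iota_p)$. Each has Gram matrix $\operatorname{diag}(\kappa,1,\dots,1)$. Let $g_t$ be the most recent of $v_+$ and $v_-$, normalized and rotated by $\pi/2$ in the plane of $\iota_1$ and $\iota_2$. This sequence is null. It moves once per block, by the angle $2\arctan\kappa^{-1/2}$. ■

## E Proof of Theorem 4.1

For a sequence $e$, put
$$q_T(e)=\frac1T\sum_t(x_t'e_t)^2,\qquad \ell_T(e)=\frac1T\sum_tu_tx_t'e_t,\qquad |e|=\|e_T\|+V(e),$$
and write $e(s)=e_{\lceil sT\rceil}$ for $s\in(0,1]$. Up to a constant, the criterion (2.1) at $\beta^0+e$ equals $q_T(e)-2\ell_T(e)+\lambda V(\beta^0+e)$. Summation by parts gives
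$$|\ell_T(e)|\le\|U_T\|_\infty|e|,\qquad \Big|q_T(e)-\int_0^1e(s)'Q(s)e(s)\,ds\Big|\le2\|M_T-M\|_\infty|e|^2.\tag{E.1}$$

The set of minimizers depends on the data only through $(M_T,U_T)$. By the Skorokhod representation theorem, we may assume that $\|M_T-M\|_\infty\to0$ and $\|U_T\|_\infty=o(\lambda)$ almost surely. In part (ii) we may also assume $\|M_T-M\|_\infty=o(\lambda)$. We argue along one realization, with arbitrary minimizers.

Let $\hat e=\hat\beta-\beta^0$. Since $M_T(1)$ has a positive definite limit, $\|\hat e_T\|\le C\{q_T(\hat e)^{1/2}+V(\hat e)\}$ for some $C$ and all large $T$. Comparing $\hat\beta$ with $\beta^0$ and using (E.1),
$$q_T(\hat e)+\lambda V(\hat\beta)\le\lambda V(\beta^0)+o(\lambda)\{1+q_T(\hat e)+V(\hat\beta)\}.$$
It follows that
$$q_T(\hat e)\to0,\qquad \limsup V(\hat\beta)\le V(\beta^0),\qquad |\hat e|=O(1).\tag{E.2}$$

**We now prove (i).** By Helly's selection theorem, every subsequence has a further subsequence along which $\hat e(s)\to h(s)$ for every $s$. By (E.1), (E.2) and dominated convergence, $\int h'Qh=0$. So $Q(s)h(s)=0$ on a set $E$ of full measure, from which we remove the points $\tau_j$.

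Suppose that $h(s)\ne0$ for some $s\in E\cap(\tau_{j-1},\tau_j)$. On $E\cap(\tau_{i-1},\tau_i)$ we have $\Psi(h)\ge\Theta_i^Q>\Theta_i^*$, for every $i$. Moreover, $\Psi(h)>0$ on both $E\cap(\tau_{j-1},s]$ and $E\cap[s,\tau_j)$. Otherwise $Q$ would annihilate a fixed unit vector almost everywhere on an interval, contrary to A2(ii).

All these strict inequalities remain true on a suitable finite set $F\subset E$ containing $s$. Apply Lemma A.2, with $F$ as the set of dates and some $\gamma>0$. It shows that the limit of $\hat\beta$ has variation on $F$ strictly greater than $V(\beta^0)$. This contradicts (E.2). Hence $h=0$ on $E$.

For $1\le j\le m$, choose points $s_j^-<\tau_j<s_j^+$ of $E$ within $\delta/2$ of $\tau_j$, so that the intervals $[s_j^-,s_j^+]$ are disjoint. Then $\hat\beta(s_j^-)\to\alpha_j$ and $\hat\beta(s_j^+)\to\alpha_{j+1}$. The variation of $\hat\beta$ on these intervals is therefore at least $V(\beta^0)-o(1)$. By (E.2), its variation outside them tends to zero. Together with convergence at the points $s_j^\pm$, this proves (i) along the subsequence, and hence along the whole sequence.

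**We now prove (ii).** Choose an admissible $g$ on a set $E\subset(\tau_{j-1},\tau_j)$ with $\psi=\Psi(g)<\Theta_j^*$. Let $\psi(s)$ be the value of $\Psi(g)$ on $E\cap(\tau_{j-1},s]$. It is nondecreasing, with limits $0$ and $\psi$ at the ends of the regime. For $s<s'$ in $E$, we have $\angle(g(s),g(s'))\le\psi(s')-\psi(s)$.

Define $h$ on $E$ as in Appendix B, with $\psi(s)$ in place of $\psi_k$. By the law of cosines, its variation is at most the length of the segment in Lemma A.1(ii). This length is $2\sin(\psi/2)<2$ for an interior regime and $\sin\psi<1$ for an end regime. At each end of the regime adjacent to a break, $h$ has a limit of length one. Replace $h$ by its right-continuous version on $[\tau_{j-1},\tau_j)$, using the left limit at $s=1$ if $j=m+1$, and put $h=0$ elsewhere. We still have $Qh=0$ almost everywhere.

Choose $\alpha$ so that $h$ cancels the adjacent jumps, as in Appendix B. Viewing $\beta^0$ as a step function on $[0,1]$, we get $V(\beta^0+h)<V(\beta^0)-\eta_0$ on a neighborhood of this $\alpha$, for some $\eta_0>0$. The same construction works with any nonzero multiple of $h$.

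Put $h_t=h(t/T)$. Sampling does not increase variation. Since $h$ has bounded variation and $\int h'Qh=0$, integration by parts gives
$$q_T(h)=\int h'\,d(M_T-M)\,h=O(\|M_T-M\|_\infty)=o(\lambda).$$
By (E.1) and (E.2), $\ell_T(h)$ and $\ell_T(\hat e)$ are $o(\lambda)$. Comparing $\hat\beta$ with $\beta^0+h$ now gives $V(\hat\beta)\le V(\beta^0)-\eta_0+o(1)$. By (C.1), the claim holds with $\eta=\eta_0/(4m)$. ■

## F Proof of Theorem 4.2

The angle is nonnegative and nondecreasing in $n$, so it suffices to treat $c>1$.

**The lower bound.** Fix $0\le L<c-1$ and put $C_\phi=3+2(1-\phi^2)^{-1/2}$. Choose an integer $K>c$ with
$$\sqrt K\big(\sqrt c-\sqrt{1+L}\big)>C_\phi L+3.\tag{F.1}$$
From the dates $2,\dots,n$, form $K$ consecutive blocks of $n_0=\lfloor(n-1)/K\rfloor$ dates. Let $Z_k$ be the matrix whose rows are the $z_t'$ of block $k$. Call an event *negligible* if, for some $b>0$, its probability is at most $e^{-bp}$ for all large $p$.

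Suppose that $\Theta[1,n]\le L$, with minimizer $g$. Let $h_k$ be the value of $g$ at the first date $s_k$ of block $k$. Then $h=(h_1,\dots,h_K)$ belongs to the compact set $\mathcal U$ of $K$-tuples of unit vectors with $\Psi(h)\le L$. Since $g$ is null, for $t$ in block $k$ we have
$$z_t'h_k=-\phi\,x_{t-1}'(g_t-g_{t-1})-\sum_{r=s_k+1}^tz_t'(g_r-g_{r-1}).$$
Also $V(g)\le\Psi(g)\le L$. By the triangle inequality and Lemma A.4(i), outside a negligible event,
$$\sum_k\|Z_kh_k\|\le L\Big(\max_{t\le n}\|x_t\|+\max_k\|Z_k\|\Big)\le C_\phi L\sqrt p.\tag{F.2}$$

We show that, outside a negligible event, no $h\in\mathcal U$ satisfies (F.2). For $h\in\mathcal U$ and unit vectors $r_1,\dots,r_K\in\mathbb R^{n_0}$, let
$$Y_{h,r}=\sum_k(r_k'Z_kh_k+\chi_k),\qquad \tilde Y_{h,r}=\sum_k(\zeta_k'h_k+\xi_k'r_k).$$
Here $\chi_k\in\mathbb R$, $\zeta_k\in\mathbb R^p$ and $\xi_k\in\mathbb R^{n_0}$ are independent standard Gaussians, independent of the $Z_k$. This blockwise pair of processes is the one used by Dhifallah and Lu (2021) and Akhtiamov et al. (2024). The difference of their covariances is
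$$\sum_k(1-h_k'\bar h_k)(1-r_k'\bar r_k)\ge0,$$
and it vanishes when $h=\bar h$. So Lemma A.4(ii) applies. By the Cauchy-Schwarz inequality and Lemma A.3,
$$\min_h\max_r\tilde Y_{h,r}\ge\sum_k\|\xi_k\|-\Big\{K(1+L)\Big\|\sum_k\zeta_k\zeta_k'\Big\|\Big\}^{1/2}.$$
By Lemma A.4(i), outside a negligible event the right side is at least $K\sqrt{n_0}-\sqrt{K(1+L)p}-\sqrt p$. The event $\sum_k\chi_k>\sqrt p$ is also negligible. Since $Kn_0/p\to c$, outside a negligible event we have
$$\min_{h\in\mathcal U}\sum_k\|Z_kh_k\|\ge\sqrt{Kp}\big(\sqrt c-\sqrt{1+L}\big)-3\sqrt p.$$
By (F.1), this excludes (F.2). Hence the event $\Theta[1,n]\le L$ is negligible.

**The upper bound.** We construct a null sequence that is constant on each of $K$ blocks.

*Step 1: the target angles.* Fix an integer $K>c$. Put $w=(c-1)/(K-1)\in(0,1)$ and $\rho=\{(1-w)/(1+w)\}^{1/2}$. Let $w_1=w_K=(1+w)/2$ and $w_k=w$ otherwise. Then $0<w_k<1$ and $\sum_kw_k=c$. Define
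$$a_{kl}=\sqrt{w_l}\,\rho^{|k-l|},\qquad 1\le k,l\le K.$$
Because $w_1=w_K=w\sum_{i\ge0}\rho^{2i}$,
$$\sum_{l=1}^Ka_{kl}a_{k'l}=w\sum_{l\in\mathbb Z}\rho^{|k-l|+|k'-l|}=\begin{cases}1,&k'=k,\\ \sqrt{1-w^2},&k'=k+1.\end{cases}\tag{F.3}$$
The rows of $(a_{kl})$ are thus unit vectors, consecutive rows meet at the angle $\arcsin w$, and $a_{kk}=\sqrt{w_k}$.

*Step 2: removing the serial dependence.* Cut $1,\dots,n$ into consecutive blocks of lengths $n_k$ with $n_k/p\to w_k$. Let $Z_k$ now denote the innovation matrix of the $k$th of these blocks, and put $v_k=(\phi^{n_k-1},\dots,\phi,1)'$. Let $\mathcal S$ be the span of $x_0,Z_1'v_1,\dots,Z_K'v_K$. The regressor vector just before each block lies in $\mathcal S$. Hence a vector in $\mathcal S^\perp\cap\ker Z_k$ is orthogonal to every $x_t$ in block $k$.

Multiply $Z_k$ on the left by a fixed orthogonal matrix with first row $v_k'/\|v_k\|$. The other $n_k-1$ rows of the product are standard Gaussian and independent of $\mathcal S$. Restrict them to $\mathcal S^\perp$, which has dimension $p'=p-K-1$, and divide by $\sqrt{p'}$. Given $\mathcal S$, we obtain independent $(n_k-1)\times p'$ matrices $A_k$ with IID $N(0,1/p')$ entries. It remains to find vectors in their kernels with nearly the angles of Step 1.

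*Step 3: a joint bidiagonalization.* The following recursion adapts the bidiagonal reduction of one Gaussian matrix (Silverstein, 1985) to $K$ coupled matrices. Start with fixed orthonormal vectors $\omega_1^0,\dots,\omega_K^0\in\mathbb R^{p'}$. At stage $i\ge0$:

1. Put $h_k^i=\sum_la_{kl}\omega_l^i$ for each $k$.
2. For each $k$, let $r_k^i$ be the normalized component of $A_kh_k^i$ orthogonal to $r_k^0,\dots,r_k^{i-1}$.
3. For $k=1,\dots,K$ in turn, let $\omega_k^{i+1}$ be the normalized component of $A_k'r_k^i$ orthogonal to all the vectors $\omega$ constructed so far.

The vectors $\omega_l^i$ are orthonormal. By (F.3), so are $h_k^0,h_k^1,\dots$ for each $k$. Put $r_k^{-1}=0$. We claim that, for each fixed $i$,
$$A_kh_k^i=\sqrt{w_k}\,(r_k^i+r_k^{i-1})+o_P(1),\qquad A_k'r_k^i=\sqrt{w_k}\,h_k^i+\omega_k^{i+1}+o_P(1),\tag{F.4}$$
where the remainders are small in Euclidean norm.

Assume (F.4) at all earlier stages. For $j<i$, the component of $A_kh_k^i$ along $r_k^j$ is
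$$(A_k'r_k^j)'h_k^i=a_{kk}\mathbf 1\{j=i-1\}+o_P(1).$$
The vector $h_k^i$ is orthogonal to $h_k^0,\dots,h_k^{i-1}$. By Lemma A.4(iii), the remaining component of $A_kh_k^i$ is conditionally an isotropic Gaussian vector in a space of dimension $n_k-1-i$, with variance $1/p'$ per coordinate. Its norm is $\sqrt{w_k}+o_P(1)$. This proves the first relation.

The component of $A_k'r_k^i$ along $h_k^j$ is $(r_k^i)'A_kh_k^j$. It is zero for $j<i$ and $\sqrt{w_k}+o_P(1)$ for $j=i$. The vector $r_k^i$ is orthogonal to $r_k^0,\dots,r_k^{i-1}$. By Lemma A.4(iii), the remaining component of $A_k'r_k^i$ is conditionally an isotropic Gaussian vector in a space of dimension $p'-i-1$, with variance $1/p'$ per coordinate. Its norm is $1+o_P(1)$, and its projection on the boundedly many earlier vectors $\omega$ is $o_P(1)$. It therefore equals $\omega_k^{i+1}+o_P(1)$. This proves the second relation.

*Step 4: passing to the kernels.* Fix $N$ and put
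$$h_k=N^{-1/2}\sum_{i=0}^{N-1}(-1)^ih_k^i.$$
By (F.3), these are unit vectors with $\angle(h_k,h_{k+1})=\arcsin w$. By (F.4), the sum defining $A_kh_k$ telescopes, and $\|A_kh_k\|=\sqrt{w_k/N}+o_P(1)$. By Lemma A.4(i), the smallest singular value of $A_k$ is at least $1-\sqrt{w_k}-o_P(1)$. Projecting $h_k$ onto $\ker A_k$ therefore moves it by at most $N^{-1/2}(1-\sqrt{w_k})^{-1}+o_P(1)$.

Normalize the projections and use the $k$th on block $k$. By Step 2, the resulting sequence is feasible in (2.3). Since $N$ is arbitrary, for every $\epsilon>0$ we have w.p.a.1
$$\Theta[1,n]\le(K-1)\arcsin\frac{c-1}{K-1}+\epsilon.$$
The first term tends to $c-1$ as $K\to\infty$. Together with the lower bound, this proves the theorem. ■
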